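\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb}

\begin{document}

\title{Pool Testing beyond 99\,\% Efficiency\\ and the Exact Price of Urgency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
No pool testing strategy classifies a population with fewer tests, on average, than its entropy. Brier, Dervishi, G\'eraud-Stewart, Naccache and Yifrach-Stav gave strategies whose efficiency, measured against this bound, is 99\,\% at every prevalence $p<0.23$.

We raise the guarantee to $1-p^2/2$ for every $p\le 1/15$. For $p\le1/2000$ we obtain efficiency exactly $1$, also in the presence of small strata with risks up to almost $1/2$.

We then determine what urgency costs. In a laboratory screening a population of sufficiently low prevalence, let individuals of risk $x\le1/16$ arrive at regular, long enough intervals, each needing a result within $D$ tests. For every $D$, the optimal number of tests per arrival is the least cross-entropy between $x$ and a multiple of $2^{-D}$.

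\keywords{Pool Testing, Information Theory, Adaptive Strategies, Deadlines, Duality}
\end{abstract}

\section{Introduction}

The \emph{efficiency} of a pool testing strategy is the entropy of the population divided by the expected number of tests. We study adaptive strategies that classify everybody without error, in the limit of a large population with fixed risks.

Brier et al.~\cite{brier} reach efficiency 99\,\% at every prevalence $p<0.23$. They extend this to higher risks by mixing in a large low-risk stratum, and they reserve certain positions in their pools for urgent individuals. We improve on each of these points.

\begin{itemize}
\item For every $p\le1/15$, the optimal efficiency is at least $1-p^2/2$ (Theorem~\ref{th:hom}). This is 99.875\,\% at $p=5\,\%$ and 99.995\,\% at $p=1\,\%$.
\item A large stratum of risk $p\le1/2000$, together with smaller strata of any risks in $[2p,\frac12-4p]$, has optimal efficiency $1$ (Theorem~\ref{th:strat}).
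\item Against a background of low prevalence, an urgent individual of risk $x\le1/16$ with a hard deadline of $D$ tests costs exactly
\begin{equation}\label{eq:cD}
c_D(x)=\min_{0<j<2^D}\Big(x\log_2\frac{2^D}{j}+(1-x)\log_2\frac{2^D}{2^D-j}\Big)
\end{equation}
tests, where $j$ is an integer (Theorem~\ref{th:urg}).
\end{itemize}

These results have limits. We obtain no improvement for $p>1/15$, and near $1/15$ an algorithm of~\cite{brier} that fits $p$ well can exceed our uniform bound. The background prevalence in Theorem~\ref{th:urg} must be below a very small absolute constant. Our strategies come from a duality argument and, unlike those of~\cite{brier}, are not meant for immediate laboratory use.

\subsection{Pool Testing and the Entropy Bound}

Individuals are positive independently, each with a known probability called its \emph{risk}. A test on a pool is positive if and only if some member is positive.

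A \emph{composition} $\mu$ is a finitely supported nonnegative measure on $(0,1)$, with total mass $|\mu|$. The population $n\mu$ has $\lfloor n\mu(\theta)\rfloor$ individuals of risk $\theta$. For a function $f$ we write $f(\mu)=\sum_\theta\mu(\theta)f(\theta)$. Let $\tau(\mu)$ be the upper limit, as $n\to\infty$, of the least expected number of tests for $n\mu$ divided by $n$. Put $\tau(p)=\tau(\delta_p)$, where $\delta_p$ is the unit mass at $p$. A test yields at most one bit, so
\[
\tau(\mu)\ge H(\mu),\qquad H(\theta)=-\theta\log_2\theta-(1-\theta)\log_2(1-\theta).
\]
A test yields a full bit when it is \emph{fair}, that is, positive with probability $1/2$ given the earlier results.

\subsection{Context and Related Work}

\paragraph{Pool testing at fixed prevalence.}
The problem goes back to Dorfman~\cite{dorfman} and the entropy bound to Sobel and Groll~\cite{sobel}; see~\cite{survey} for a survey. Ungar~\cite{ungar} showed that individual testing is optimal for $p\ge(3-\sqrt5)/2$. Aldridge~\cite{aldridge} proved efficiency 95\,\% for all $p\le1/2$ with a nested algorithm. His formula gives about 99.4\,\% at $p=5\,\%$ and 99.7\,\% at $p=1\,\%$.

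By the analysis of Zaman and Pippenger~\cite{zaman}, the best nested algorithm exceeds the entropy by more than $0.02$ tests per positive individual as $p\to0$. Theorem~\ref{th:hom} reduces this excess to $O(p^2\log(1/p))$. The closest earlier work is~\cite{brier}, whose algorithms are not nested. Hintze et al.~\cite{hintze} list the optimal cost at fixed prevalence as open. Mean turnaround times for Dorfman pooling are studied in~\cite{dimitriou}.

\paragraph{Origins of the methods.}
Our basic step is the pairwise test with re-pooling of~\cite{ungar}. Passing a group, or an individual with an updated risk, to another algorithm is the idea behind the compound algorithms and algorithm $\mathcal M_1$ of~\cite{brier}. Catalysts and the Hahn--Banach theorem are used as in resource theories~\cite{fritz}. Yao and Hwang~\cite{yao} used randomisation to compare different risks. Inequality~\eqref{eq:merge} is a one-sided form of the fundamental equation of information~\cite{aczel}. Dyadic numbers appear in~\eqref{eq:cD} for the same reason as in sampling from fair coins~\cite{knuth}.

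\section{Preliminaries}

\subsection{Representation of Algorithms}

A \emph{dummy} is a fictitious individual whose status we draw at random, with a risk of our choice. We can simulate its presence in a pool and read its status for free.

A \emph{procedure} is a finite decision tree acting on finitely many independent inputs of given risks, and possibly on dummies of its own. It first performs tests and then makes \emph{referrals}. In a referral it names a set and is told whether that set contains a positive. Every leaf must determine all the inputs. The \emph{risk of a referral} is the probability of a positive answer given the earlier outcomes, and must lie in $(0,1)$.

Let $F$ be the composition of the inputs, $G$ the expected composition of the referrals, and $c$ the expected number of tests. A \emph{plan} is a finite nonnegative linear combination of procedures, with $F$, $G$ and $c$ extended linearly. A plan whose inputs cover its own referrals can be turned into a strategy.

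\begin{lemma}\label{lem:plan}
If a plan satisfies $F-G\ge\mu$, then $\tau(\mu)\le c$.
\end{lemma}

\begin{proof}
Let $r$ bound the number of referrals in one run of a procedure. Fix integers $J$ and $M$. For $0\le j\le J$ we build a strategy $\mathcal S_j$ for the populations $n(F+j\mu)$, with $s_jn+o(n)$ expected tests. Strategy $\mathcal S_0$ tests individually, so $s_0=|F|$.

Strategy $\mathcal S_j$ splits the population into $M$ equal cohorts and works in $M+r$ stages. Stage $i\le M$ opens with a \emph{session}, in which the plan is started on the $F$-part of cohort $i$ and all its tests are performed. Every stage then forms a batch. The batch contains the next referral of each unfinished run, regarded as a single individual, and the $j\mu$-part of cohort $i$ if $i\le M$.

Different runs have disjoint inputs. Hence, given what has been learned, the members of the batch are independent and have known risks. For each $k$, the $k$-th referrals in the batch come from a single cohort. By the law of large numbers, the batch therefore fits inside
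\[
\tfrac nM(G+j\mu)\le\tfrac nM\big(F+(j-1)\mu\big),
\]
apart from an expected $o(n)$ members. Test these, and any rounding leftovers, individually. Complete the rest with dummies and apply $\mathcal S_{j-1}$. This reveals the status of each member of the batch and nothing else about the inputs, so every run continues with its intended distribution.

We may thus take $s_j=c+(1+r/M)s_{j-1}$. Apply $\mathcal S_J$ to $n\mu$ together with dummies $\frac nJF$. The expected number of tests is at most
\[
(1+r/M)^J\,(c+|F|/J)\,n+o(n).
\]
Choose $J$ large and then $M$ large. \qed
\end{proof}

We find plans through their dual. A \emph{price} is a right-continuous function $f:(0,1)\to[0,1]$ such that $f(\theta)/(1-\theta)$ is nondecreasing and
\begin{equation}\label{eq:price}
f(F)\le c+f(G)\qquad\text{for every procedure.}
\end{equation}
Prices are upper semicontinuous, so the maxima taken below are attained.

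\begin{lemma}\label{lem:dual}
Suppose that $f(\mu)\le c_0$ for every price $f$. Then for every $\varepsilon>0$ some plan has $F-G\ge\mu$ and $c<c_0+\varepsilon$. In particular $\tau(\mu)\le c_0$.
\end{lemma}

\begin{proof}
For a finitely supported signed measure $\xi$, let $\Pi(\xi)$ be the infimum of $c$ over plans with $F-G\ge\xi$. Individual testing shows that $\Pi$ is finite, and $\Pi$ is sublinear. The Hahn--Banach theorem gives a linear functional $f\le\Pi$ with $f(\mu)=\Pi(\mu)$. View it as a function on $(0,1)$. It satisfies~\eqref{eq:price}. Also $0\le f\le1$, because $\Pi(-\delta_\theta)=0$ and $\Pi(\delta_\theta)\le1$.

Let $\theta<\theta'$ and $1-z=(1-\theta')/(1-\theta)$. Refer an input of risk $\theta$ together with a dummy of risk $z$. Then read the dummy, and if it is positive refer the input alone. This procedure gives $f(\theta)\le f(\theta')+zf(\theta)$, which is the required monotonicity.

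Finally, raise all the input risks of a procedure by $\eta$ and let $\eta\downarrow0$ in~\eqref{eq:price}. Branch probabilities and referral risks vary continuously, and $\limsup_{\theta'\to\theta}f(\theta')\le f(\theta+)$. So the right limit $f(\theta+)$ also satisfies~\eqref{eq:price}. It is a price and dominates $f$, whence $\Pi(\mu)\le c_0$. \qed
\end{proof}

\subsection{Modelling Urgency Constraints}\label{sec:model}

A laboratory must classify $n$ individuals of risk $p$, one test at a time. For as long as it keeps testing, an urgent \emph{newcomer} of risk $x$ arrives just before each of the tests $1,L+1,2L+1,\dots$ Whatever the results, the status of a newcomer must be known at most $D$ tests after arrival, where $D\le L$. Newcomers may be pooled with anyone. The laboratory may stop once everybody present is classified. Let $N_n$ be the least possible expected total number of tests.

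\section{Homogeneous Population Algorithms}

We describe an individual of risk $\theta$ by its \emph{odds} $t=\theta/(1-\theta)$. The odds in the given population are $a=p/(1-p)$. Fix a price $f$ and constants $\rho,\sigma>0$, to be chosen later, and put
\[
\chi(t)=\frac{\rho f(\theta)-\sigma H(\theta)}{\theta},\qquad \psi(t)=t\chi(t).
\]
We write $z_+=\max(z,0)$.

\subsection{Basic Algorithm}

Let $Y$ have odds $t$ and $X$ have odds $b$. Refer $\{X,Y\}$. If it is positive, refer $X$. If $X$ is positive too, refer $Y$. With $\theta_X,\theta_Y,\theta$ the risks of $X$, $Y$ and the pair, \eqref{eq:price} becomes
\begin{equation}\label{eq:merge}
f(\theta_X)+(1-\theta_X)f(\theta_Y)\le f(\theta)+\theta f(\theta_X/\theta).
\end{equation}
By the chain rule, $H$ satisfies~\eqref{eq:merge} with equality.

Put $\ell=b(1+t)$. The pair has odds $t'=t+\ell$, so $1+t'=(1+t)(1+b)$. The second referral has odds $\ell/t$. Multiplying by $1+t'$ gives
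\begin{equation}\label{eq:step}
\psi(t)\le\psi(t')+\ell\big(\chi(\ell/t)-\chi(b)\big).
\end{equation}
We call this a \emph{$b$-step} from $t$ to $t'$. Its \emph{length} is $\ell$, its \emph{head} is $\ell/t$, and its \emph{cost} is the last term of~\eqref{eq:step}.

\subsection{Compound Algorithms}

We chain steps until the odds lie in a window $[V,T]$ near $1$, where a test is almost fair. Two settings are needed:
\begin{align*}
\text{(I)}&& p&\le1/15, & S&=1+a/2, & T&=1+3a/2, & \kappa&=1;\\
\text{(II)}&& p&\le1/2000, & S&=1-20a, & T&=1-13a, & \kappa&=0.7.
\end{align*}
In both, $V<1$ is defined by $(1+V)(1+a)=1+S$. In (I) we have $a\le1/14$. In (II) we have $a\le1/1999$ and $V\ge1-22a$.

Let $W\in\{S,T\}$ and $t\le W$. Assume $b\ge2a$ or $(b,W)=(a,S)$. Take the largest $k\ge0$, and then the least $j\ge0$, such that
\[
(1+t)(1+b)^k\le1+W,\qquad(1+t)(1+b)^k(1+a)^j\ge1+V.
\]
The path $\mathcal P(t,b,W)$ starts at $t$ and makes $j$ $a$-steps followed by $k$ $b$-steps. It ends in $[V,W]$ and all its heads are at least $2a$.

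Let $R$ be the total length of the first $j$ steps. If $j>0$, the path ends below $S$, so $(1+a)^j\le1+y$, where $1+y=(1+b)(1+S)/(1+W)$. Hence either $R=0$ or
\begin{equation}\label{eq:R}
R\le(1+t)y\qquad\text{and}\qquad R\le1+S-\frac{1+W}{1+b}.
\end{equation}
Note that $y=b$ when $W=S$.

\subsection{Complexity Analysis}

The main estimate is a maximum principle. We take odds at which $\chi$ is largest and lead them into the window at small cost.

\begin{lemma}\label{lem:max}
In either setting, suppose that $\chi\le0$ on $[V,T]$. Put
\[
\lambda=\Big(\max_{[2a,T]}\chi\Big)_+,\qquad\Lambda=\big(\lambda-\chi(a)\big)_+ .
\]
Then $\lambda\le\kappa\Lambda$.
\end{lemma}

\begin{proof}
We may assume $\lambda=\chi(A)>0$ with $2a\le A<V$. An $a$-step from $t\in[2a,1]$ has its head in $[2a,T]$, so it costs at most $\Lambda$ per unit length. The path $\mathcal P(t,a,S)$, and the hypothesis on the window, give
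\begin{equation}\label{eq:crude}
\psi(t)\le\Lambda(S-t)_+\qquad(2a\le t\le T).
\end{equation}

Let $K=1+3/S$. A $b$-step from $t\ge S/3$ has head at most $Kb$. In (II) we have $K\le4.04$, and we claim that
\begin{equation}\label{eq:fine}
\psi(t)\le\Lambda\big(\tfrac13(S-t)_++11a(1+t)\big)\qquad(S/3\le t\le T).
\end{equation}
Only $t<V$ needs proof. For $0\le i\le3$, let $m_i$ be the maximum of $\chi$ on $\{a\}\cup[2a,K^ia]$, so $m_0=\chi(a)$. Since $m_3-m_0\le\Lambda$, some $i\le2$ has $m_{i+1}-m_i\le\Lambda/3$. Let $b$ attain $m_i$. In $\mathcal P(t,b,S)$ the $b$-steps cost at most $\Lambda/3$ per unit length. The other steps have total length $R\le16.4a(1+t)$, and add at most $\frac23\Lambda R$ to the bound. This proves~\eqref{eq:fine}.

\medskip\noindent\emph{Case 1: $A\ge S/3$.} Here $S-A\le2A$. In (II), \eqref{eq:fine} gives $\lambda\le(\frac23+11aK)\Lambda\le0.7\Lambda$.

In (I), \eqref{eq:crude} suffices if $A\ge S/2$, so assume $A<S/2$. Let $b$ maximise $\chi$ on $[2a,Ka]$ and put $d=\chi(b)-\chi(a)$. An $a$-step from a point of $[A,V]$ costs at most $d$ per unit length. If $d\le\Lambda/2$, the path $\mathcal P(A,a,S)$ gives $A\lambda\le A\Lambda$.

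If $d>\Lambda/2$, use $\mathcal P(A,b,S)$. Its heads are at most $K^2a\le(16-11a)a\le T$, so its $b$-steps cost at most $\Lambda-d$ per unit length. There is at least one $b$-step, because $(1+S/2)(1+4a)\le2$. Their total length $R'$ therefore satisfies $R'\ge b(1+A)\ge R$. Hence
\[
A\lambda\le Rd+R'(\Lambda-d)\le(R+R')\Lambda/2\le A\Lambda .
\]

\medskip\noindent\emph{Case 2: $A<S/3$.} Starting at $A$, make $a$-steps up to the first point $t_1$ from which an $A$-step has head at most $T$. This means $t_1\ge A/(T-A)$. At least one step is made, since $1+A>T$. Then make an $A$-step, of length $\ell=A(1+t_1)$, to $t_2$. By the minimality of $t_1$,
\begin{equation}\label{eq:t1}
1+t_1\le\frac{(1+a)T}{T-A},\qquad\text{equivalently}\qquad t_1\le a+\frac\ell T .
\end{equation}
It follows that $t_2\le T$, provided that
\[
(1+T)(3T-S)-(1+a)(3+S)T\ge0 .
\]
The left side equals $a(2-5a-3a^2)/4$ in (I) and $4a+59a^2-260a^3$ in (II). Both are positive.

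By~\eqref{eq:crude}, $\ell\chi(\ell/t_1)=t_1\psi(\ell/t_1)\le\Lambda(St_1-\ell)_+$. Summing~\eqref{eq:step} from $A$ to $t_2$ therefore gives
\begin{equation}\label{eq:light}
(A+\ell)\lambda\le\Lambda B+\psi(t_2),\qquad B=t_1-A+(St_1-\ell)_+ .
\end{equation}
Every $A$-step beyond $t_2$ has its head in $[2a,T]$ and thus nonpositive cost. In particular $\psi(t_2)\le\Lambda R$, where $R$ refers to $\mathcal P(t_2,A,T)$.

\smallskip\noindent\emph{Setting} (I). Using~\eqref{eq:t1}, $T\le10/9$ and $2a\le\ell\le1$, we get
\[
B\le(1+S)a+\frac{1+S-T}{T}\,\ell-A\le2a+\frac{a^2}2+\Big(1-\frac94a\Big)\ell-A\le2a+\ell-2a\ell-A .
\]
By~\eqref{eq:light}, it is enough to show $R\le2A-2a+2a\ell$. This is clear if $R=0$.

If $A\ge1/5$, then $a(1+A/2)\le2A^2$. The second bound in~\eqref{eq:R} gives
\[
(1+A)R\le2A+aA/2-a\le2A+2A^2-2a\le(1+A)(2A-2a+2aA),
\]
which suffices because $\ell\ge A$.

If $A<1/5$, use the first bound in~\eqref{eq:R}, with $y\le A-a/2$ and $1+t_1\le(1+a)/(1-A)$. It gives
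\[
R-2a\ell\le\frac{1+a}{1-A}\big((1+A)(A-a/2)-2aA\big).
\]
Subtract the right side from $2A-2a$ and multiply by $1-A$. The result is
\[
A-3A^2-a\big(\tfrac32-\tfrac72A+A^2\big)+a^2\big(\tfrac12+\tfrac52A\big).
\]
This decreases in $a$ on $[0,A/2]$. At $a=A/2$ it equals $A(2-9A+A^2)/8>0$.

\smallskip\noindent\emph{Setting} (II). Now~\eqref{eq:t1} gives $B\le2a+1.007\ell-A$ and $\ell\le1.51A$. We claim that
\[
2a\Lambda+\psi(t_2)\le1.23A\Lambda .
\]
If $A\le0.1$, then $1+t_2\le1.23$ and $y\le A-2a$, so the claim follows from~\eqref{eq:R}. If $A>0.1$, make as many $A$-steps from $t_2$ as possible without passing $T$. The end point $t$ has $(1+t)(1+A)>1+T$, so $t\ge S/3$ and $S-t\le2A$. By~\eqref{eq:fine}, $\psi(t_2)\le\psi(t)\le\Lambda(2A/3+22a)$, and the claim follows again. Thus
\[
(A+\ell)\lambda\le\Lambda(1.007\ell+0.23A)\le0.7\Lambda(A+\ell).
\]
This completes the proof. \qed
\end{proof}

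\subsection{Resulting Efficiency}

\begin{theorem}\label{th:hom}
For every $0<p\le1/15$,
\[
\frac{H(p)}{\tau(p)}\ge1-\frac{p^2}{2}.
\]
\end{theorem}

\begin{proof}
Let $f$ be any price. Use setting (I), with $\rho=1-p^2/2$ and $\sigma=1$. Odds in $[V,T]$ correspond to risks within $3p/(8-6p)\le0.4p$ of $1/2$. For $|z|\le0.05$ we have $H(\frac12+z)\ge1-3z^2$. So $H\ge\rho\ge\rho f$ on the window, and Lemma~\ref{lem:max} applies.

Suppose that $\chi(a)>0$. Then $\lambda\le(\lambda-\chi(a))_+$ forces $\lambda=0$. The heads of $\mathcal P(a,a,S)$ lie in $[2a,1+a]\subset[2a,T]$, so all its steps have negative cost. This gives $\psi(a)\le0$, a contradiction. Hence $f(p)\le H(p)/\rho$, and Lemma~\ref{lem:dual} concludes. \qed
\end{proof}

\section{Stratified Population Algorithms}

We now work in setting (II) and remove the remaining loss by reaching odds exactly $1$. Take $\rho=1$ and $\sigma=1+\delta$, where $\delta\ge0$ is the least number for which $\chi\le0$ on $[V,T]$. Let $\lambda$ and $\Lambda$ be as in Lemma~\ref{lem:max}. The function $\Delta=\lambda-\chi$ is nonnegative on $[2a,T]$.

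\subsection{Tuning a Pool}

Put $w=\ln(1+a)$ and $b_0=2.02a$. Define $b_1$ by $1+b_1=(1+a)(1+b_0)$, so that $b_1\le3.03a$. A \emph{tuner} is a random $b\in[b_0,b_1]$ with $\ln(1+b)$ uniformly distributed. This logarithm is uniform modulo $w$, and reflections preserve that distribution. Hence, whenever $(1+t)/(1+s)\ge(1+b_1)^2$, there are two dependent tuners $b,b'$ and a random integer $j\ge0$ with
\begin{equation}\label{eq:tune}
(1+s)(1+b)(1+a)^j(1+b')=1+t .
\end{equation}
Tuners are cheap to use, because they occur in quantity as heads of $a$-steps.

\begin{lemma}\label{lem:tuner}
Let $e=\mathbb E[b\Delta(b)]$ for a tuner $b$. Then $\Lambda=\lambda-\chi(a)$ and $e\le13a\Lambda$.
\end{lemma}

\begin{proof}
Consider the random path $\mathcal P(b,a,S)$. Let $\bar\ell\in(0,1]$ be its expected total length. Let $Z$ be the expected sum of $\ell\,\Delta(\ell/t)$ over its steps. Since $\mathbb E\psi(b)\ge-e$, inequality~\eqref{eq:step} gives
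\[
Z-e\le(\lambda-\chi(a))\,\bar\ell .
\]
The starting points of the steps have intensity $dt/(w(1+t))$ on $[b_0,V]$. Substitute $h=a+a/t$. As $a+a/V\le b_0$ and $b_1\le a+a/b_0$,
\[
Z=\frac aw\int_{b_0}^V\Delta(a+a/t)\,dt\ge\frac1w\int_{b_0}^{b_1}\frac{a^2\Delta(h)}{(h-a)^2}\,dh .
\]
On the other hand,
\[
e=\frac1w\int_{b_0}^{b_1}\frac{h\Delta(h)}{1+h}\,dh\le3.03\cdot2.03^2\,aZ\le12.5aZ .
\]
So $0\le(1-12.5a)Z\le(\lambda-\chi(a))\bar\ell$, and both assertions follow. \qed
\end{proof}

\subsection{Combining the Strata}

\begin{proposition}\label{prop:price}
Let $p\le1/2000$. For every price $f$ there is $\Lambda\ge0$ such that
\begin{align*}
f(p)&\le H(p)-0.07\Lambda p,\\
f(\theta)&\le H(\theta)+\Lambda\theta&&(2p\le\theta\le\tfrac12-4p),\\
f(\theta)&\ge H(\theta)-3\Lambda\theta&&(20p\le\theta\le\tfrac12-4p).
\end{align*}
\end{proposition}

\begin{proof}
We first show that $\delta\le37a\Lambda$. If $\delta>0$, then $\chi(s)=0$ for some $s\in[V,T]$. Since $(1+T)(1+b_1)^2\le2$, equation~\eqref{eq:tune} describes a random path from $s$ to $1$. Its heads lie in $[2a,T]$. Its two tuner steps cost at most $2b\Delta(b)$ and $2b'\Delta(b')$. Its $a$-steps have total length at most $22a$. Also $\psi(1)\le-2\delta$, because $f(1/2)\le1$. Taking expectations,
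\[
0=\psi(s)\le-2\delta+4e+22a\Lambda\le-2\delta+74a\Lambda .
\]

The ratio $H(\theta)/\theta$ is decreasing. So for $\theta\ge p$, with odds $t$,
\[
0\le\frac{f(\theta)-H(\theta)}\theta-\chi(t)=\delta\,\frac{H(\theta)}\theta\le37\Lambda\,\frac{H(p)}{1-p}\le0.23\Lambda .
\]
Lemmas~\ref{lem:max} and~\ref{lem:tuner} give $\chi(a)=\lambda-\Lambda\le-0.3\Lambda$, and $\chi\le0.7\Lambda$ on $[2a,T]$. Risks in $[2p,\frac12-4p]$ have odds in this interval. This proves the first two inequalities.

For the third, let $20a\le t\le T$ and apply~\eqref{eq:tune} with $s=0$. Start at $b$, make $j$ $a$-steps, and finish with a $b'$-step. The last step starts above $13a$, so all heads lie in $[2a,T]$. Therefore
\[
\psi(t)\ge\mathbb E\psi(b)-\Lambda t-2e\ge-\Lambda(t+39a)\ge-3\Lambda t ,
\]
as required. \qed
\end{proof}

\begin{theorem}\label{th:strat}
Let $0<p\le1/2000$. Let $\mu$ be a composition, possibly zero, supported on $[2p,\frac12-4p]$ and satisfying $\sum_\theta\theta\mu(\theta)\le0.07p$. Then
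\[
\tau(\delta_p+\mu)=H(p)+H(\mu).
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:price}, every price has $f(p)+f(\mu)\le H(p)+H(\mu)$. Apply Lemma~\ref{lem:dual} and the entropy bound. \qed
\end{proof}

\section{Algorithms for Urgent Individuals}

If $D$ fair tests always determine the status of an individual $U$, its risk must be a multiple of $2^{-D}$. We first show that, for small risks and with suitable helpers, this condition is sufficient. We then account for the helpers.

\subsection{Fair Trees with a Deadline}

\begin{lemma}\label{lem:tree}
There are absolute constants $\gamma>0$ and $m\in\mathbb N$ with the following property. Let $U$ have risk $x=j/2^D$, where $D,j\ge1$ and either $x\le1/16$ or $j=1$. Then $U$ can be classified by a tree of fair tests of depth at most $D$ and expected depth at most $m$. The pools are formed from $U$ and finitely many independent \emph{cells}, with risks in $[\gamma,1/2]$. Each pool contains at most $m$ cells, and each cell belongs to at most $m$ pools of the tree.
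\end{lemma}

\begin{proof}
Represent the helpers by a unit Poisson process on the line. An interval is positive if it contains a point. The cells are the pieces into which the intervals used in the tree cut one another. A pool that is negative with probability above $1/2$ can be \emph{padded} with an unused interval to make its test fair. Every cell has risk at most $1/2$, since its first test is fair. Write $\pi$ for the current conditional risk of $U$. After a fair test, the two possible new values of $\pi$ average to the old one.

\smallskip\noindent\emph{Finishing routine.} This routine starts from any dyadic $\pi\le1/2$ and uses only $U$ and new intervals. Whenever $\pi=1/2$, test $U$ alone. While $\pi<1/2$, test $U$ padded, which turns $\pi$ into $0$ or $2\pi$.

Suppose that such a test, on $\{U\}\cup I$, raises the risk from $\theta<1/2$ to a value above $1/2$. Until $U$ is tested alone, we test only helpers, and we delete from $I$ any part found negative. Throughout this phase, $U$ has risk $\theta$ given that $I$ is positive, and risk $1$ otherwise. So $I$ is negative with probability $(\pi-\theta)/(1-\theta)$.
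\begin{itemize}
\item If $\pi\ge3/4$, this probability exceeds $1/2$. Test $I$ padded. Then $\pi$ becomes $1$ or $2\pi-1\ge1/2$.
\item If $1/2<\pi<3/4$, choose by continuity an initial segment of $I$ which, if negative, would raise the risk to $\pi'=2\pi-1/2$. It is negative with probability $(\pi-\theta)/(\pi'-\theta)>1/2$. Test it padded. Then $\pi$ becomes $\pi'$ or $1/2$.
\end{itemize}
Each test takes a value $\pi\in2^{-d}\mathbb Z\cap(0,1)$ into $2^{-(d-1)}\mathbb Z$. So from such a value the routine ends within $d$ tests.

We start the routine only at fractions with numerator at most $200$. It then consists of a chain of doublings from values $\pi\le1/4$, followed by one of finitely many trees. Each of these doublings uses a cell of its own, of risk at least $1/3$, and ends the routine with probability $1/2$. The routine thus satisfies all the required bounds. This settles the case $j=1$.

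\smallskip\noindent\emph{Main loop.} Let $x\le1/16$, and let $h$ be the power of $2$ in $(x/20,x/10]$. We maintain a pool $P$, made of $U$ and an interval, with prior risk $g\in[0.4,0.5]$. All that is known about its members is that $P$ is positive, so $\pi=x/g$. We also maintain $\pi\in2^{-d}\mathbb Z$, where $d$ is the number of tests left. A first test of $U$ padded either clears $U$ or produces this state with $g=1/2$.

If $2^{2-d}>h$, then $2^d\pi\le200$, and we run the finishing routine. Otherwise choose $g'\in[0.4,0.42]$ such that $\pi'=x/g'$ satisfies $4\pi-\pi'\in h\mathbb Z$. This is possible because $\pi'$ ranges over an interval longer than $x/10$.

In the interval of $P$, take the initial segments $Q\subset I$ with prior risks
\[
s=\frac g{4g'}\qquad\text{and}\qquad r=\frac g{2(1-g')}
\]
respectively. Here $0.23\le s\le3r/4$. The set $P\setminus I$, which includes $U$, has prior risk
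\[
\frac{g-r}{1-r}=\frac{g(1-2g')}{2-2g'-g}\in[0.084,0.143].
\]
This exceeds $x$, so $I$ does fit in the interval. Extend $P\setminus I$ to the right, by an unused interval, to a pool $P'$ of prior risk $g'$.

Test $P'$. The prior probability that $P$ is positive and $P'$ negative is $r(1-g')=g/2$, so the test is fair. A negative result clears $U$. After a positive result the risk of $U$ is $2\pi$, and we test $Q$. The prior probability that $Q$ and $P'$ are both positive is $sg'=g/4$, so this test is fair too.
\begin{itemize}
\item If $Q$ is negative, the risk is $4\pi-\pi'\le8x\le1/2$. It is a multiple of $h$, hence of $2^{2-d}$, and has numerator at most $160$. Run the finishing routine.
\item If $Q$ is positive, it accounts for the result of $P$, and it is disjoint from $P'$. The risk is $\pi'\in2^{2-d}\mathbb Z$. Repeat the loop with $P'$, $g'$ and $d-2$.
\end{itemize}

The interval of each pool $P$ is cut in at most three places: at the end of its overlap with the previous pool, at the end of $Q$, and at the end of $I$. By the estimates above, each resulting cell has risk at least $0.02$. Each lies in at most three pools. The loop repeats with probability $1/4$, so the expected depth is bounded. \qed
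\end{proof}

\subsection{Complexity Analysis}

Fix $x\le1/16$ and $D\ge1$. An \emph{urgent procedure} has a distinguished input $U$ of risk $x$. It performs at most $D$ tests, these determine $U$, and no referral contains $U$. In $F$ we count $U$ under a new symbol $*$.

Testing $U$ alone is an urgent procedure. The proof of the first assertion of Lemma~\ref{lem:dual} therefore applies unchanged to plans that include urgent procedures, with $x$ held fixed when right limits are taken. Prices now have an additional value $f(*)$ and satisfy~\eqref{eq:price} for urgent procedures as well.

\begin{lemma}\label{lem:star}
There are absolute constants $p_1\in(0,1/2000]$ and $C_1$ such that, for $p\le p_1$, every price satisfies $f(*)\le c_D(x)+C_1\Lambda$. Here $\Lambda$ is given by Proposition~\ref{prop:price}.
\end{lemma}

\begin{proof}
Let $x'=j/2^D$ attain the minimum in~\eqref{eq:cD}. By convexity, $x'$ is a grid point adjacent or equal to $x$. So $x/2\le x'\le1/2$, and either $x'\le1/16$ or $j=1$. Take the tree of Lemma~\ref{lem:tree} for $x'$.

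Colour its cells with $1,\dots,m^2$ so that cells sharing a pool have different colours. Put $\alpha_{m^2}=\gamma/2$ and $\alpha_i=\alpha_{i+1}^m/3$ for $0\le i<m^2$. Build each cell of colour $i$ from one helper of risk $\alpha_i$, said to have rank $i$, and helpers of rank $0$ with risks in $[\alpha_0/2,\alpha_0]$. The latter are obtained by cutting the rest of the cell into equal parts. The number of helpers in a cell is bounded by an absolute constant.

Run the tree. Then refer the helpers one at a time by increasing rank, skipping those already determined. This is an urgent procedure.

Consider the referral of a helper $X$ of rank $i$ and prior risk $\theta$. What is known about the undetermined helpers is an increasing event: each positive pool with no known positive member contains a positive. The referral therefore has risk at least $\theta$.

At most $m$ of these pools contain $X$, and each of those contains an undetermined helper of higher rank. For $i=0$, take the helper of positive rank in the cell of $X$. For $i>0$, such a helper exists because $X$ would otherwise be determined. Let $\mathcal E$ be the event that all the pools under consideration that avoid $X$ are positive. Since $\mathcal E$ is increasing, the known event has prior probability at least $\alpha_{i+1}^m\Pr(\mathcal E)$. Its intersection with the event that $X$ is positive has prior probability $\theta\Pr(\mathcal E)$. So the referral has risk at most $1/3$.

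All helper risks and referral risks thus lie in $[\alpha_0/2,1/3]$. Take $p_1=\min(\alpha_0/40,1/2000)$, so that both bounds on $f(\theta)$ in Proposition~\ref{prop:price} apply to them.

Let $F_0$ be the composition of the helpers. The branches of the procedure correspond bijectively to the status vectors of its inputs. If $U$ had risk $x'$, a branch with $k$ tests would have probability $2^{-k}$ times the conditional probabilities of its referral answers. These last factors do not depend on the risk of $U$, whose status is known by then. Take logarithms and average under the true risk $x$. This gives
\[
c_D(x)+H(F_0)=c+H(G).
\]
By~\eqref{eq:price},
\[
f(*)-c_D(x)\le(f-H)(G)-(f-H)(F_0).
\]
A helper that took part in no test is referred at its prior risk and contributes zero to the right side. Any other helper contributes at most $4\Lambda$. The true probability of a branch is at most twice its probability under $x'$. So the expected number of tests is at most $2m$, and the expected number of tested helpers is bounded by an absolute constant. \qed
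\end{proof}

\subsection{The Exact Cost}

We return to the model of Section~\ref{sec:model}.

\begin{theorem}\label{th:urg}
There are absolute constants $p_1,C>0$ such that, for all $0<p\le p_1$, $0<x\le1/16$, $D\ge1$ and $L\ge\max(D,\,C\log_2(1/p))$,
\[
\lim_{n\to\infty}\frac{N_n}n=\frac{H(p)}{1-c_D(x)/L}.
\]
\end{theorem}

\begin{proof}
Note that $c_D(x)\le1$. We take $C$ large enough that $L\ge2$.

\smallskip\noindent\emph{Lower bound.} It is enough to consider a deterministic strategy making $N$ tests, with $\mathbb EN<\infty$. It meets $N'\ge N/L$ newcomers. Whether a newcomer arrives is independent of its status, so the sequence of results has entropy $nH(p)+H(x)\,\mathbb EN'$. Let $\theta_k$ be the conditional probability that test $k$ is positive. By the chain rule,
\[
\mathbb EN=nH(p)+H(x)\,\mathbb EN'+\mathbb E\sum_{k\le N}\big(1-H(\theta_k)\big).
\]

Condition on the history at an arrival, and follow the tests until that newcomer is classified. They form a tree with leaf probabilities $q_i$ and depths $d_i\le D$. Their expected contribution to the last sum is $\sum_iq_i\log_2(q_i2^{d_i})$. The numbers $2^{-d_i}$ add up to some $j/2^D$ over the leaves where the newcomer is positive. Over the other leaves they add up to at most $1-j/2^D$. Both kinds of leaf exist, so $0<j<2^D$. By the log-sum inequality, the contribution is at least $c_D(x)-H(x)$.

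These stretches of tests are disjoint because $D\le L$, and all other terms are nonnegative. Hence
\[
\mathbb EN\ge nH(p)+c_D(x)\,\mathbb EN'\ge nH(p)+c_D(x)\,\mathbb EN/L .
\]

\smallskip\noindent\emph{Upper bound.} Put $\nu_0=H(p)/(L-c_D(x))$. Since $H(p)\le2p\log_2(1/p)$, a large absolute $C$ ensures $C_1\nu_0<0.07p$. Let $\nu>\nu_0$ also satisfy $C_1\nu<0.07p$. By Proposition~\ref{prop:price} and Lemma~\ref{lem:star}, every price has
\[
f(p)+\nu f(*)\le H(p)+\nu c_D(x)<\nu L .
\]
So some plan has $F-G\ge\delta_p+\nu\delta_*$ and $c<\nu L$. After replacing surplus urgent inputs by dummies, we may assume $F(*)=\nu$.

Apply the construction of Lemma~\ref{lem:plan} to the $n$ ordinary individuals. Each urgent run takes a newcomer as its input $U$ when it starts. Given $\varepsilon>0$, the construction has a number of sessions independent of $n$. These execute $z_1n,z_2n,\dots$ copies of the plan, with $\sum_iz_i\le1+\varepsilon$. Outside the sessions it makes at most $\varepsilon n+o(n)$ expected tests.

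Divide time into periods of $L$ tests, each beginning with an arrival. Give session $i$ one period for each of its $z_i\nu n+O(1)$ urgent runs. A period opens with that run, which meets the deadline. The rest of the period is filled with other tests of the session, or with idle tests if none is left. The session needs $z_icn+O(1)$ tests on average, and $c<\nu L$. By the law of large numbers, an expected $o(n)$ of them are left over.

Perform the leftover tests, and those outside the sessions, in further periods that open by testing the newcomer alone. The expected total is at most $(1+\varepsilon)\nu Ln+2\varepsilon n+o(n)$. Let $\varepsilon\to0$ and $\nu\downarrow\nu_0$. \qed
\end{proof}

\begin{remark}
Theorem~\ref{th:urg} says that each ordinary individual costs $H(p)$ tests and each newcomer $c_D(x)$. The surcharge $c_D(x)-H(x)$ vanishes exactly when $2^Dx$ is an integer. For fixed $x$ it is $O(4^{-D})$.
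\end{remark}

\section{Open Questions}

\begin{itemize}
\item Does the bound $1-p^2/2$ hold for all $p\le1/2$? It would improve on 99\,\% up to $p\approx0.14$.
\item For which $p$ is $\tau(p)=H(p)$? The constant $1/2000$ has not been optimised.
\item What is the optimal cost when every individual has a deadline, or when the deadlines of several newcomers overlap?
\end{itemize}

\end{document}
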